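# Sharp step-size thresholds for averaged Lagrange multipliers in stochastic sequential quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curtis, Jiang, and Wang showed that the running average of the Lagrange multipliers computed by a stochastic sequential quadratic optimization (SQP) method converges almost surely, under conditions that include convergence of the primal iterates. We study how much of this guarantee survives without that condition. We assume bounded iterates, Lipschitz continuous derivatives, uniformly full-rank constraint Jacobians, safeguarded Hessian approximations, unbiased gradient estimates of bounded variance, and nonincreasing, unsummable step sizes $\alpha_k=O(k^{-a})$ with $a>1/2$. The stationarity residual at the running average vanishes almost surely if $k\alpha_k$ is bounded, and it can fail to vanish whenever $k\alpha_k\to\infty$. Our main result concerns the weaker property that the residual has lower limit zero. For $\alpha_k\asymp(\log k)^p/k$ with $p\ge0$, and $C^r$ problems ($r\ge2$) with at least two constraints and $d\ge2$ degrees of freedom, this property is guaranteed if and only if
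$$p\le\max\{1,\;r/(d-1)\}.$$
Above this threshold, the running average can converge to a vector at distance one from the multiplier of every limit point. The same happens on one $C^\infty$ problem for all $\alpha_k\asymp k^{-a}$ with $1/2<a<1$. The examples work with exact gradients, and with high probability under small bounded noise.

## 1 Introduction

This paper concerns the limits of averaging as a way to estimate Lagrange multipliers in stochastic optimization with deterministic equality constraints. A stochastic SQP method computes a multiplier in every iteration, but this multiplier inherits the error of the latest gradient estimate. Some averaging is therefore needed before it can serve in a certificate of stationarity or in a sensitivity analysis.

Curtis, Jiang, and Wang [6] analyzed the running average for a variant of the method of [4]. They proved almost-sure convergence of the iterates near an isolated minimizer satisfying a Polyak–Łojasiewicz-type inequality. Given primal convergence and further regularity conditions, they obtained almost-sure convergence of the averaged multipliers. Na and Mahoney [12] proved that the stationarity residual vanishes almost surely, without assuming primal convergence, when multipliers and iterates are updated with the same step size; see also [11]. Statistical optimality at regular solutions is studied in [9, 12].

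These results leave open what happens when the average has a longer memory than the primal iteration and the iterates are not known to converge. The first feature is typical, since running averages are usually paired with step sizes $k^{-a}$ with $a<1$ [14]. The second can be excluded in the unconstrained setting by a Łojasiewicz inequality and suitable step sizes [7, 15], but not by smoothness alone [1, 13]. We consider averages with gain $\gamma_k=k^{-b}$, where $b\in(1/2,1]$ and $b=1$ gives the running average. All statements below are made under Assumptions 2.1–2.4, which are the conditions listed in the abstract.

Our first contribution is a threshold for convergence of the residual. The residual at the averaged multiplier vanishes almost surely if $\alpha_k=O(\gamma_k)$, a fact close to that in [12]. We show that whenever $\alpha_k/\gamma_k\to\infty$, however slowly, it fails to vanish on some $C^\infty$ problem.

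Our second and main contribution is a threshold for whether the residual has lower limit zero, which is what a stopping test needs. Consider $C^r$ problems with $m$ constraints and $d$ degrees of freedom, where $r,m,d\ge2$, and put
$$p_\star:=\max\{1,\;r/(d-1)\}.$$
We obtain the following necessary and sufficient conditions for almost-sure guarantees over this class.

| Step sizes and gains | Residual tends to zero | Residual has lower limit zero |
|---|---|---|
| $\alpha_k\asymp(\log k)^p/k$, $p\ge0$; $\gamma_k=1/k$ | $p=0$ | $p\le p_\star$ |
| $\alpha_k\asymp k^{-a}$, $\frac34\le a<1$; $\gamma_k=k^{-b}$ | $b\le a$ | $b\le\dfrac{a+p_\star}{1+p_\star}$ |

For the running average and any $\alpha_k\asymp k^{-a}$ with $1/2<a<1$, neither guarantee holds even for $C^\infty$ problems. In the examples behind the last column, the average converges, but its limit is not the multiplier of any limit point of the iterates.

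The exponent $p_\star$ has a geometric explanation. An average that is always wrong forces the iterates to travel a fixed distance within each memory span. Each trip lowers the objective, which accounts for the value $1$. The trips must also cross common $(d-1)$-dimensional sections at nearly critical points with separated objective values. Smoothness limits the number of such points, which accounts for the value $r/(d-1)$.

### 1.1 Notation

Norms are Euclidean or induced by the Euclidean norm, and $A^\dagger=(A^TA)^{-1}A^T$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. For sequences, these relations are required for large indices. Constants may depend on the problem and the algorithmic parameters, and in Section 3 also on the run. The $i$th derivative of $g$ is denoted by $\nabla^ig$.

### 1.2 Mathematical Background

Our positive result uses Yomdin's method [20] of bounding nearly critical values through Taylor polynomials. Tadić and Doucet [17] applied Yomdin's theorem to the bias of stochastic gradient methods. To include the endpoint $p=p_\star$, we need a summability estimate across all scales, akin to the one-dimensional results of Bates and Norton [3]. We prove it in Lemma 3.4, using Kurdyka's idea [10] of selecting an extremal point on each level set.

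Our examples descend from the spiraling gradient trajectories in [1, 13] and from Whitney's function that is nonconstant on a connected critical set [19]. Extension theorems were used to prescribe optimization trajectories in [16]. We rely on the following four known results.

**Lemma 1.1.** *Let $\{W_k\}$ be martingale differences with $\mathbb E\|W_k\|^2\le\sigma^2$. Let $\eta>0$, and suppose that $A:=\sum_kk^{2\eta}\alpha_k^2<\infty$. Then $\sum_k\alpha_kW_k$ converges almost surely and, for all $\kappa>0$,*
$$\mathbb P\Big[\sup_kk^\eta\Big\|\sum_{i\ge k}\alpha_iW_i\Big\|>\kappa\Big]\le4A\sigma^2/\kappa^2.$$

Indeed, summation by parts bounds the supremum by $2\sup_l\|\sum_{i\le l}i^\eta\alpha_iW_i\|$, and Doob's inequality applies.

**Lemma 1.2** (uniform monotonicity; see [8, Chapters 3 and 7]). *Let $F$ be a real semialgebraic function on a subset of $\mathbb R^l\times\mathbb R$. There is $n_0$ such that, for every $\theta\in\mathbb R^l$, the domain of $F(\theta,\cdot)$ splits into at most $n_0$ points and open intervals, and $F(\theta,\cdot)$ is $C^1$ and monotone on each interval.*

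**Lemma 1.3** (Whitney [18]). *Let $\mathcal E\subset\mathbb R^d$ be compact, and assign a polynomial $\psi_z$ of degree at most $r$ to each $z\in\mathcal E$. Suppose that, for some $r'>r$,*
$$\|\nabla^i(\psi_z-\psi_{z'})(z)\|\lesssim\|z-z'\|^{r'-i}\quad\text{for all }z,z'\in\mathcal E,\ 0\le i\le r.\tag{1.1}$$
*Then the $\psi_z$ are Taylor polynomials of one function in $C^r(\mathbb R^d)$. If formal power series are assigned instead, and their truncations satisfy this hypothesis for every $r$, then they are Taylor series of one $C^\infty$ function.*

**Lemma 1.4** (Assouad [2, Section 4]). *For each integer $q\ge2$ and each $\theta\in(1/q,1)$, there is $S:[0,1]\to\mathbb R^q$ with $\|S(t)-S(t')\|\asymp|t-t'|^\theta$.*

For $q=1$ we use $\theta=1$ and $S(t)=t$ in its place.

### 1.3 Outline

Section 2 states the problem, algorithm, and assumptions. Section 3 proves the positive results, and Section 4 constructs the matching examples. Section 5 concludes.

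## 2 Problem and Algorithm Descriptions

Consider
$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad c(x)=0,\tag{2.1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $1\le m<n$. The number of degrees of freedom is $d:=n-m$. For an integer $r\ge2$, or $r=\infty$, the problem is *of class $C^r$* if $f$ and $c$ are $C^r$ on $\mathbb R^n$.

At the iterate $X_k$, the algorithm obtains a gradient estimate $G_k$ and a symmetric matrix $H_k$. It then computes
$$\begin{bmatrix}H_k&\nabla c(X_k)\\ \nabla c(X_k)^T&0\end{bmatrix}\begin{bmatrix}D_k\\Y_k\end{bmatrix}=-\begin{bmatrix}G_k\\c(X_k)\end{bmatrix},\qquad X_{k+1}=X_k+\alpha_kD_k,$$
$$Y_k^{\rm avg}=(1-\gamma_k)Y_{k-1}^{\rm avg}+\gamma_kY_k.$$
Let $(D_k^{\rm true},Y_k^{\rm true})$ solve the same system with $\nabla f(X_k)$ in place of $G_k$. Put $\Delta_k:=\nabla f(X_k)-G_k$, and let $\mathcal F_k$ be the history before $G_k$ is drawn. The first three assumptions are taken from [6].

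**Assumption 2.1.** A bounded open convex set $\mathcal X$ contains the iterates of every run. On $\mathcal X$, the functions $\nabla f$ and $\nabla c$ are Lipschitz continuous, and the smallest singular value of $\nabla c$ is bounded away from zero.

**Assumption 2.2.** For some $\sigma\ge0$ and all $k$, one has $\mathbb E[\Delta_k|\mathcal F_k]=0$ and $\mathbb E[\|\Delta_k\|^2|\mathcal F_k]\le\sigma^2$.

**Assumption 2.3.** Each $H_k$ is $\mathcal F_k$-measurable. For constants $\kappa_H\ge\zeta>0$, one has $\|H_k\|\le\kappa_H$, and $u^TH_ku\ge\zeta\|u\|^2$ whenever $\nabla c(X_k)^Tu=0$.

**Assumption 2.4.** The sequence $\{\alpha_k\}\subset(0,1]$ is deterministic, nonincreasing, unsummable, and $O(k^{-a})$ for some $a>1/2$. The gains are $\gamma_k=k^{-b}$ with $b\in(1/2,1]$.

We fix $\eta\in(0,a-1/2)$ and define
$$t_k:=1+\sum_{i<k}\alpha_i,\qquad N_k:=\sum_{i\le k}\gamma_i.$$
Thus $t_k$ is the time elapsed in the primal iteration, and $N_k$ counts the elapsed memory spans of the average. The ratio $\alpha_k/\gamma_k$ measures the duration of one span. Our main result concerns polynomial growth of this duration.

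**Assumption 2.5.** For some $p>0$, one has $\alpha_k\asymp\gamma_kN_k^p$, and $\eta$ is chosen so that $N_k^p=o(k^\eta)$.

For $b=1$, this says only that $\alpha_k\asymp(\log k)^p/k$.

The quantities of interest are the multiplier error and the stationarity residual,
$$E_k:=\|Y_k^{\rm avg}-Y_k^{\rm true}\|,\qquad R_k:=\|\nabla f(X_k)+\nabla c(X_k)Y_k^{\rm avg}\|+\|c(X_k)\|.$$

Finally, $Y_k^{\rm avg}=\sum_{i\le k}\omega_{k,i}Y_i$, where $\omega_{k,i}:=\gamma_i\prod_{l=i+1}^k(1-\gamma_l)$. These weights sum to one. They are nondecreasing in $i$, because $\gamma_{i+1}^{-1}-\gamma_i^{-1}\le1$. Moreover,
$$\sum_{i\le l}\omega_{k,i}=\prod_{i=l+1}^k(1-\gamma_i)\le\exp(N_l-N_k)\quad\text{for }l\le k.\tag{2.2}$$

## 3 Convergence guarantees for averaged multipliers

Let $P(x)$ be the orthogonal projector onto the null space of $\nabla c(x)^T$, and let $y(x):=-\nabla c(x)^\dagger\nabla f(x)$. Both are bounded and Lipschitz continuous on $\mathcal X$. Define
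$$\pi_k:=\big(\|P(X_k)\nabla f(X_k)\|^2+\|c(X_k)\|\big)^{1/2}.$$
Let the columns of $U_k$ be an orthonormal basis of the null space at $X_k$, and put $Q_k:=U_k(U_k^TH_kU_k)^{-1}U_k^T$. With all functions evaluated at $X_k$, the linear system gives
$$D_k^{\rm true}=-Q_k\nabla f-(I-Q_kH_k)(\nabla c^\dagger)^Tc,\qquad D_k=D_k^{\rm true}+Q_k\Delta_k,$$
$$Y_k^{\rm true}=y-\nabla c^\dagger H_kD_k^{\rm true},\qquad Y_k=Y_k^{\rm true}+M_k\Delta_k,$$
where $M_k:=\nabla c^\dagger(I-H_kQ_k)$. The matrices $Q_k$ and $M_k$ are uniformly bounded and $\mathcal F_k$-measurable. For a deterministic constant $C_0$,
$$\|D_k^{\rm true}\|\le C_0\pi_k,\qquad \nabla f^TD_k^{\rm true}\le-\kappa_H^{-1}\|P\nabla f\|^2+C_0\|c\|.\tag{3.1}$$
Set $\phi:=f+(C_0+1)\|c\|$ and $\lambda:=\min\{1,\kappa_H^{-1}\}$. Let $\pi(t):=\pi_k$ for $t\in[t_k,t_{k+1})$.

Our first lemma replaces a run by a nearby descent curve. Part (c) is known in related settings [5, 11].

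**Lemma 3.1.** *Suppose that Assumptions 2.1–2.4 hold. Almost surely, there are continuous piecewise affine functions $x:[1,\infty)\to\mathbb R^n$ and $\Phi:[1,\infty)\to\mathbb R$ such that the following hold.*

*(a) $\|x'(t)\|\le C_0\pi(t)$ and $\Phi'(t)\le-\lambda\pi(t)^2$ for almost all $t$.*

*(b) $\|x(t)-X_k\|+|\Phi(t)-\phi(X_k)|=O(k^{-\eta})$ for $t\in[t_k,t_{k+1}]$.*

*(c) $\int_1^\infty\pi^2<\infty$ and $\pi_k\to0$.*

*(d) If $k\alpha_k\to\infty$, then $\|c(X_k)\|=O(k^{-\eta})$.*

*Proof.* Since $\nabla c(X_k)^TD_k=-c(X_k)$, Lipschitz continuity and (3.1) give
$$\|c(X_{k+1})\|\le(1-\alpha_k)\|c(X_k)\|+C\alpha_k^2\|D_k\|^2,\tag{3.2}$$
$$\phi(X_{k+1})\le\phi(X_k)-\lambda\alpha_k\pi_k^2+A_k,$$
where $A_k:=\alpha_k\nabla f(X_k)^TQ_k\Delta_k+C\alpha_k^2\|D_k\|^2$. The series $\sum_kk^\eta\alpha_k^2\|D_k\|^2$ has finite expectation. This fact and Lemma 1.1 show that, almost surely, the tails of $\sum\alpha_k^2\|D_k\|^2$, $\sum\alpha_kQ_k\Delta_k$, and $\sum A_k$ are $O(k^{-\eta})$. Interpolate affinely between the values
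$$x(t_k):=X_k+\sum_{i\ge k}\alpha_iQ_i\Delta_i,\qquad\Phi(t_k):=\phi(X_k)+\sum_{i\ge k}A_i.$$
Then $x'=D_k^{\rm true}$ on $(t_k,t_{k+1})$, and (a) follows. Also $\|X_{k+1}-X_k\|=O(k^{-\eta})$, which gives (b).

The function $\Phi$ is bounded below, so $\int\pi^2<\infty$. The quantity $\pi_k^2$ is a Lipschitz function of $X_k$, and $x'$ is bounded. Hence, if $\pi_k^2\ge\epsilon$ for a large $k$, then $\pi^2\ge\epsilon/2$ on an interval starting at $t_k$ whose length is independent of $k$. Integrability allows this for only finitely many $k$, which proves (c).

For (d), iterate (3.2) from $l=\lceil k/2\rceil$ to get
$$\|c(X_k)\|\le\exp(t_l-t_k)\|c(X_l)\|+O(k^{-\eta}).$$
Since $t_k-t_l\to\infty$, one has $k^\eta\|c(X_k)\|\le\frac12l^\eta\|c(X_l)\|+O(1)$ for large $k$. Thus $k^\eta\|c(X_k)\|$ is bounded. ∎

Since $\nabla f(X_k)+\nabla c(X_k)Y_k^{\rm true}=-H_kD_k^{\rm true}\to0$, one finds almost surely that
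$$R_k=\|\nabla c(X_k)(Y_k^{\rm avg}-Y_k^{\rm true})\|+o(1).$$
Therefore $R_k$ and $E_k$ vanish along exactly the same subsequences, and it suffices to study $E_k$.

**Lemma 3.2.** *Suppose that Assumptions 2.1–2.4 hold. Almost surely, $Y_k^{\rm avg}=\sum_{i\le k}\omega_{k,i}Y_i^{\rm true}+o(1)$. Moreover, uniformly in $l\le k$ as $k\to\infty$,*
$$E_k\le C\max_{l\le i\le k}\|X_i-X_k\|+C\exp(N_l-N_k)+o(1).\tag{3.3}$$

*Proof.* The martingale $\sum_i\gamma_iM_i\Delta_i$ converges almost surely because $\sum\gamma_i^2<\infty$. Kronecker's lemma with normalizing sequence $\prod_{i=2}^k(1-\gamma_i)^{-1}$ gives the first claim. By Lemma 3.1(c), $Y_i^{\rm true}-y(X_i)\to0$. Hence
$$E_k=\Big\|\sum_{i\le k}\omega_{k,i}\big(y(X_i)-y(X_k)\big)\Big\|+o(1).$$
Split the sum at $l$. Use (2.2) and boundedness of $y$ for $i\le l$, and Lipschitz continuity of $y$ for $i>l$. ∎

In particular, $E_k\to0$ almost surely on the event that $\{X_k\}$ converges, which is the situation studied in [6]. The same conclusion holds in general if the memory is short enough.

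**Theorem 3.1.** *Suppose that Assumptions 2.1–2.4 hold and $\alpha_k=O(\gamma_k)$. Then $E_k\to0$ and $R_k\to0$ almost surely.*

*Proof.* Fix $J>0$, and let $l$ be the largest index with $N_l\le N_k-J$. As $k\to\infty$, one has $l\to\infty$ and $t_k-t_l\lesssim J+2$. By Lemma 3.1(a)–(c), the maximum in (3.3) tends to zero. Thus $\limsup E_k\le C\exp(-J)$, and $J$ is arbitrary. ∎

The main theorem of this section requires two deterministic lemmas.

**Lemma 3.3.** *For integers $q\ge1$ and $r\ge2$, there is $n_0$ with the following property. Let $\psi$ be a polynomial on $\mathbb R^q$ of degree less than $r$, and put*
$$\mu(z):=\max\{\|z\|,\|\nabla\psi(z)\|^{1/(r-1)}\}.$$
*Then the range of $\psi$ splits into at most $n_0$ sets such that, whenever $\psi(z)$ and $\psi(z')$ belong to the same set,*
$$|\psi(z)-\psi(z')|\le2q\max\{\mu(z),\mu(z')\}^r.$$

*Proof.* For $t$ in the range of $\psi$, the minimizers of $\mu$ on $\{\psi=t\}$ form a nonempty compact set. Let $\hat z(t)$ be its lexicographically smallest element. By the Tarski–Seidenberg theorem, $\hat z(t)$ is jointly semialgebraic in $t$ and the coefficients of $\psi$. By Lemma 1.2, the range splits into a bounded number of points and open intervals, such that on each interval $\hat z$ is $C^1$, and $\mu\circ\hat z$ and all coordinates of $\hat z$ are monotone.

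Suppose that $t=\psi(z)<t'=\psi(z')$ lie in one such interval, and put $\bar\mu:=\max\{\mu(z),\mu(z')\}$. Minimality and monotonicity give $\mu\circ\hat z\le\bar\mu$ on $[t,t']$. Therefore
$$t'-t=\int_t^{t'}\nabla\psi(\hat z)^T\hat z'\le\bar\mu^{r-1}\sum_{i=1}^q|\hat z_i(t')-\hat z_i(t)|\le2q\bar\mu^r.\qquad∎$$

**Lemma 3.4.** *Let $g$ be $C^r$ near a closed cube $\mathcal U\subset\mathbb R^q$, with $r\ge2$ and $\|\nabla^rg\|\le L$ on $\mathcal U$. There are $\kappa_0,C>0$, depending only on $(\mathcal U,r,L)$, with the following property. If points $u_j\in\mathcal U$ and numbers $\epsilon_j\in(0,1]$ satisfy*
$$\|\nabla g(u_j)\|\le\kappa_0\epsilon_j^{1-1/r}\quad\text{and}\quad|g(u_j)-g(u_{j'})|\ge\epsilon_j+\epsilon_{j'}\ \ (j\ne j'),$$
*then $\sum_j\epsilon_j^{q/r}\le C$.*

*Proof.* For a small $\kappa\in(0,1)$, put $\kappa_0:=\kappa^{1-1/r}$ and $\delta_j:=(\kappa\epsilon_j)^{1/r}$. Then $\|\nabla g(u_j)\|\le\delta_j^{r-1}$. We show that the balls $B(u_j,\delta_j)$ have bounded overlap in $\mathcal U$.

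Fix $u\in\mathcal U$, and let $\psi$ be the Taylor polynomial of $g(u+\cdot)$ at zero of degree $r-1$. If $z_j:=u_j-u$ satisfies $\|z_j\|\le\delta_j$, then Taylor's theorem gives
$$|g(u_j)-\psi(z_j)|\le C_1\delta_j^r,\qquad\mu(z_j)\le C_1\delta_j,$$
where $C_1$ depends only on $(q,r,L)$. If there were more than $n_0$ such indices, Lemma 3.3 would give two of them with
$$|g(u_j)-g(u_{j'})|\le(2C_1+2qC_1^r)\,\kappa\max\{\epsilon_j,\epsilon_{j'}\}.$$
For small $\kappa$, this contradicts the hypothesis. Hence
$$\sum_j\delta_j^q\lesssim\sum_j\operatorname{vol}\big(\mathcal U\cap B(u_j,\delta_j)\big)\le n_0\operatorname{vol}(\mathcal U).\qquad∎$$

**Theorem 3.2.** *Suppose that Assumptions 2.1–2.5 hold. Suppose also that either $p\le1$, or the problem is of class $C^r$ with $2\le r<\infty$, $d\ge2$, and $p\le r/(d-1)$. Then $\liminf E_k=\liminf R_k=0$ almost surely.*

*Proof.* Fix a run for which the conclusions of Lemmas 3.1 and 3.2 hold, and suppose that $\liminf E_k>0$. We show that $p>1$, and that $p>r/(d-1)$ if the problem is of class $C^r$ with $d\ge2$.

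*Step 1: the curve keeps moving.* Choose $J>2$ so that $C\exp(1-J)<\frac12\liminf E_k$, with $C$ from (3.3). Let $k_j$ be the first index with $N_k\ge jJ$, and put $I_j:=[t_{k_j},t_{k_{j+1}}]$. These intervals have disjoint interiors. Assumption 2.5 gives
$$|I_j|\lesssim j^p,\qquad k_j^{-\eta}=o(j^{-p}).\tag{3.4}$$
By (3.3) with $(l,k)=(k_j,k_{j+1})$ and Lemma 3.1(b), the diameter of $x(I_j)$ is bounded away from zero for large $j$. Lemma 3.1(a) and the Cauchy–Schwarz inequality yield
$$\int_t^{t'}\pi^2\gtrsim j^{-p}\|x(t')-x(t)\|^2\quad\text{for }[t,t']\subset I_j.\tag{3.5}$$
Since $\int\pi^2<\infty$, it follows that $\sum j^{-p}<\infty$. Thus $p>1$.

*Step 2: the curve crosses fixed slabs.* Now let the problem be of class $C^r$ with $d\ge2$. The set $\mathcal K:=\{x\in\overline{\mathcal X}:c(x)=0\}$ is compact, and $\operatorname{dist}(x(t),\mathcal K)\to0$. Near each point of $\mathcal K$, there is a subvector $u(x)$ of $d$ coordinates such that $x\mapsto(u(x),c(x))$ is a $C^r$ diffeomorphism. Choose a compact neighborhood that is mapped onto the product of a cube and a ball centered at zero, and call it a chart. The interiors of finitely many charts cover $\mathcal K$.

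For large $j$, follow $x$ from the start of $I_j$ until it has moved a small fixed distance. By the Lebesgue number lemma, this arc lies in one chart. The inverse chart map is Lipschitz and $c(x(t))\to0$, so some coordinate of $u(x(t))$ changes by at least $4\varrho$, where $\varrho>0$ is fixed. Hence there is $[t_j^-,t_j^+]\subset I_j$, with image in the chart, at whose endpoints this coordinate equals $l\varrho$ and $(l+3)\varrho$ in some order, for an integer $l$.

There are finitely many choices of chart, coordinate, and $l$. Fix one, and let $\mathcal J$ be the corresponding set of indices $j$. It suffices to prove
$$\sum_{j\in\mathcal J}j^{-p(d-1)/r}<\infty.\tag{3.6}$$
We call the value of the chosen coordinate the *level*.

Let $\Psi(u)$ be the feasible point of the chart with coordinates $u$, and put $g:=f\circ\Psi$. Then $\|\nabla g(u)\|\lesssim\|P(\Psi(u))\nabla f(\Psi(u))\|$. Assumption 2.5 implies $k\alpha_k\to\infty$. By Lemma 3.1(b) and (d), it follows that $\|\Psi(u(x(t)))-X_k\|=O(k^{-\eta})$ when $t\in[t_k,t_{k+1}]$ and $x(t)$ is in the chart. With (3.4), this gives, uniformly on $[t_j^-,t_j^+]$,
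$$g(u(x(t)))=\Phi(t)+o(j^{-p}),\qquad\|\nabla g(u(x(t)))\|\le C\pi(t)+o(j^{-p}).\tag{3.7}$$

*Step 3: most levels are crossed at nearly critical points.* On $[t_j^-,t_j^+]$, define
$$\epsilon(t):=\min\Big\{\int_{t_j^-}^t\pi^2,\ \int_t^{t_j^+}\pi^2\Big\}.$$
Fix a small $\kappa>0$, and call $t$ *bad* if $\pi(t)>\kappa\epsilon(t)^{1-1/r}$. By Lemma 3.1(a), the levels visited at bad times have measure at most
$$C_0\int_{\rm bad}\pi\le\frac{C_0}{\kappa}\int_{\rm bad}\pi^2\epsilon^{1/r-1}\le\frac{2rC_0}{\kappa}\Big(\int_{I_j}\pi^2\Big)^{1/r}.$$
The last inequality holds because $\epsilon$ first increases and then decreases, with $|\epsilon'|=\pi^2$. The bound tends to zero as $j\to\infty$.

Thus, for large $j\in\mathcal J$, there is a set $\mathcal L_j\subset[(l+1)\varrho,(l+2)\varrho]$ of measure at least $\varrho/2$ whose levels are visited at times that are not bad. At any such time $t$, applying (3.5) on both sides of $t$ gives $\epsilon(t)\gtrsim j^{-p}$.

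*Step 4: counting crossings.* Fix a level $h$. For each large $j\in\mathcal J$ with $h\in\mathcal L_j$, choose a time $\hat t_j$ as in Step 3. Put $u_j:=u(x(\hat t_j))$ and $\epsilon_j:=\frac12\lambda\epsilon(\hat t_j)$. For $j<j'$, Lemma 3.1(a) gives
$$\Phi(\hat t_j)-\Phi(\hat t_{j'})\ge2(\epsilon_j+\epsilon_{j'}).$$
The errors in (3.7) are $o(\epsilon_j)$. Hence, if $\kappa$ is small enough and finitely many indices are discarded, both independently of $h$, then $\epsilon_j\le1$ and
$$|g(u_j)-g(u_{j'})|\ge\epsilon_j+\epsilon_{j'},\qquad\|\nabla g(u_j)\|\le\kappa_0\epsilon_j^{1-1/r}.$$
All the points $u_j$ lie in the $(d-1)$-dimensional section of the cube at level $h$. Applying Lemma 3.4 to the restriction of $g$ to this section gives
$$\sum_{j\in\mathcal J:\ h\in\mathcal L_j}j^{-p(d-1)/r}\le C,$$
with $C$ independent of $h$. Integrating over $h\in[(l+1)\varrho,(l+2)\varrho]$ proves (3.6). ∎

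The case $m=1$ is exceptional: under Assumptions 2.1–2.4 alone, $\liminf E_k=0$ almost surely. To see this, put $\bar y_k:=\sum_i\omega_{k,i}y(X_i)$. The scalar $y(X_k)-\bar y_k$ has vanishing increments, so if it stayed away from zero, it would eventually keep one sign. The identity
$$(1-\gamma_k)(\bar y_k-\bar y_{k-1})=\gamma_k\big(y(X_k)-\bar y_k\big)$$
would then make $\bar y_k$ unbounded, which is impossible.

## 4 Failure of averaged multipliers

We now construct problems on which the iterates wind around a solid torus forever, and the true multiplier records their angle. The parameter $s$ below is the total angle. The functions $\xi$, $\delta$, and $v$ give the position in a cross section, the width of a tube, and the slope of the objective along it. Throughout, $d\ge2$ and $r\ge2$.

A *track of order $r$* is a triple of $C^\infty$ functions $\xi:[2,\infty)\to\mathbb R^{d-1}$ and $\delta,v:[2,\infty)\to(0,1]$ such that $\|\xi\|\le1/2$, $\delta(s)\to0$, $\int v<\infty$, and the following hold.

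**(T1)** For each $i\ge1$, one has $|v^{(i)}|\lesssim v$ and $|\delta^{(i)}|+\|\xi^{(i)}\|\lesssim\delta$.

**(T2)** For some $r'\in(r,r+1]$, one has $v\lesssim\delta^{r'}$ and
$$\delta(s)+\delta(s')+\Big(\int_s^{s'}v\Big)^{1/r'}\lesssim\|\xi(s)-\xi(s')\|\quad\text{whenever }s'\ge s+1.$$

A track has order $\infty$ if it has every finite order. By (T1), $v$ and $\delta$ change by bounded factors on intervals of bounded length. For small $\chi\in\mathbb R^{d-1}$, define
$$z(s,\chi):=\big((2+u_1)\cos s,\ (2+u_1)\sin s,\ u_2,\dots,u_{d-1}\big),\qquad u:=\xi(s)+\delta(s)\chi.$$

**Lemma 4.1.** *For a track of order $r\le\infty$, there are $\kappa>0$ and $f_0\in C^r(\mathbb R^d)$ such that $f_0(z)=\frac12\|z\|^2$ for large $\|z\|$ and*
$$f_0(z(s,\chi))=\int_s^\infty v+\tfrac12v(s)\|\chi\|^2\quad\text{for }s\ge3,\ \|\chi\|\le\kappa.\tag{4.1}$$
*On this tube, $\|\nabla^if_0\|\lesssim v(s)\delta(s)^{-i}$ for each integer $1\le i\le r$.*

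*Proof.* The cross-sectional coordinate $u$ is a $1$-Lipschitz function of $z$. By (T2), for small $\kappa$ and $\|\chi\|,\|\chi'\|\le2\kappa$,
$$\|z(s,\chi)-z(s',\chi')\|\ge\tfrac12\|\xi(s)-\xi(s')\|\quad\text{if }|s-s'|\ge1.\tag{4.2}$$
Hence $z(\cdot,\cdot)$ is a diffeomorphism from $\{s>2,\ \|\chi\|<2\kappa\}$ onto an open tube. Formula (4.1) defines a smooth function there. The derivative bounds follow from (T1) and $\chi=(u-\xi(s))/\delta(s)$, and they hold on the open tube for every $i\ge1$.

For finite $r$, we verify (1.1) at two points $z,z'$ of the smaller tube in (4.1). Let their parameters be $s,s'$, and put $D:=\|z-z'\|$ and $\bar\delta:=\max\{\delta(s),\delta(s')\}$.

Suppose first that $D$ is at most a small fixed multiple of $\bar\delta$. Then $|s-s'|<1$ by (4.2) and (T2). The segment from $z$ to $z'$ lies in a part of the open tube where $\delta\asymp\bar\delta$. Taylor's theorem bounds the left side of (1.1) by a multiple of
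$$\bar\delta^{\,r'-r-1}D^{r+1-i}\lesssim D^{r'-i}.$$

Otherwise $\bar\delta\lesssim D$. At both points, the derivatives of order $1\le i\le r$ are $O(\bar\delta^{\,r'-i})=O(D^{r'-i})$. Furthermore,
$$|f_0(z)-f_0(z')|\lesssim\Big|\int_s^{s'}v\Big|+\bar\delta^{\,r'}\lesssim D^{r'}.$$
Here the integral is bounded using (T2) and (4.2) if $|s-s'|\ge1$, and using $v\lesssim\delta^{r'}$ otherwise. Thus (1.1) follows by estimating term by term.

As $s\to\infty$, the function and its first $r$ derivatives tend to zero. Assign the zero polynomial to the additional points in the closure of the smaller tube. Then (1.1) extends to the closure by continuity. Lemma 1.3 gives the extension, also for $r=\infty$. A cutoff far from the tube gives the required form for large $\|z\|$. ∎

Let $h:\mathbb R^d\to\mathbb R^m$ be a $C^\infty$ function that, on the tube, consists of the first $m$ entries of $(\cos s,\sin s,0,0,\dots)$. Such a function exists because the tube stays away from the axis of rotation. Our examples have the form
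$$\min_{(z,w)\in\mathbb R^d\times\mathbb R^m}f_0(z)-w^Th(z)\quad\text{subject to}\quad w=0.\tag{4.3}$$
Take $H_k=I$ and a feasible initial point, and write $\Delta_k=(\Delta_k^z,\Delta_k^w)$. Then $X_k=(Z_k,0)$, and
$$Z_{k+1}=Z_k-\alpha_k\nabla f_0(Z_k)+\alpha_k\Delta_k^z,\qquad Y_k^{\rm true}=h(Z_k).$$
If $\|\Delta_k\|\le\sigma$ for all $k$, the form of $f_0$ at infinity keeps all runs in one ball. Assumptions 2.1 and 2.3 then hold.

We say that a property holds *robustly* for (4.3) if there are an open ball in $\mathbb R^d$ and a constant $C$ for which the following is true. For $H_k=I$, every initial point $(Z_1,0)$ with $Z_1$ in the ball, and every estimator satisfying Assumption 2.2 and $\|\Delta_k\|\le\sigma$, the property has probability at least $1-C\sigma^2$. In particular, it holds with exact gradients.

Put $T(s):=\int_2^s1/v$ and $\rho(s):=2+\xi_1(s)$.

**Lemma 4.2.** *Consider (4.3) for a track of order $r\ge2$. Suppose that Assumption 2.4 holds and that, for every $C>0$,*
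$$\sup\{\delta(s)^{-2}:T(s)\le Ct_k\}=o(k^\eta).\tag{4.4}$$
*Then, robustly, there is an increasing sequence $s_k\to\infty$ such that $Z_k$ lies in the tube, its angle is $s_k+o(1)$, and*
$$s_{k+1}-s_k=(1+o(1))\,\alpha_kv(s_k)\rho(s_k)^{-2},\qquad T(s_k)\asymp t_k.\tag{4.5}$$

*Proof.* Let $B_k:=\sum_{i\ge k}\alpha_i\Delta_i^z$ and $\tilde Z_k:=Z_k+B_k$. Then
$$\tilde Z_{k+1}=\tilde Z_k-\alpha_k\nabla f_0(\tilde Z_k-B_k).$$
Suppose that $\tilde Z_k=z(s_k,\chi_k)$ with $s_k\ge4$. Abbreviate $v=v(s_k)$ and $\delta=\delta(s_k)$, and put $\varepsilon_k:=\|B_k\|/\delta^2$. Suppose that $\|\chi_k\|$, $\varepsilon_k$, and $v/\delta^2$ are at most a small constant $\kappa_1$.

In the coordinates $(s,u)$, formula (4.1) and (T1) give, at $\tilde Z_k$,
$$\partial_sf_0=-v\,(1+O(\|\chi_k\|)),\qquad\nabla_uf_0=(v/\delta)\chi_k.$$
By the Hessian bound in Lemma 4.1, the shift by $B_k$ changes the gradient by $O(v\varepsilon_k)$. The step therefore has length $O(\alpha_kv/\delta)$. The Euclidean metric is $(2+u_1)^2ds^2+\|du\|^2$, and the coordinates $(s,u)$ have bounded second derivatives in $z$. Consequently,
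$$s_{k+1}-s_k=\alpha_kv\,\rho(s_k)^{-2}\big(1+O(\|\chi_k\|+\varepsilon_k+v/\delta^2)\big),\tag{4.6}$$
and $u$ changes by $-\alpha_k(v/\delta)\chi_k+O(\alpha_kv)$. By (T1), both $\xi$ and $\delta$ change by $O(\alpha_kv\delta)$. It follows that
$$\chi_{k+1}=(1-\nu_k)\chi_k+O(\nu_k\delta),\qquad\nu_k:=\alpha_kv/\delta^2\le1.\tag{4.7}$$
The constants in (4.6) and (4.7) depend only on the track and its tube.

Choose $\kappa_1$ so that the last factor in (4.6) lies in $[1/2,2]$. Since $\delta\to0$ and $v/\delta^2\lesssim\delta^{r'-2}\to0$, there is $s_0\ge5$ such that, for $s\ge s_0-1$, one has $v/\delta^2\le\kappa_1$ and the error in (4.7) has norm at most $\nu_k\kappa_1$. Take $Z_1$ in a small ball about $z(s_0,0)$, and consider the event
$$\sup_kk^\eta\|B_k\|\le\kappa_2.$$
By Lemma 1.1, its probability is at least $1-C\sigma^2$ for any fixed $\kappa_2>0$. If the ball and $\kappa_2$ are small, then $|s_1-s_0|\le1$, $\|\chi_1\|\le\kappa_1$, and $\varepsilon_1\le\kappa_1$.

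We proceed by induction on this event. If the smallness conditions hold before iteration $k$, then (4.7) gives $\|\chi_k\|\le\kappa_1$. By (4.6), the $s_i$ increase and $T(s_{i+1})-T(s_i)$ lies between fixed positive multiples of $\alpha_i$ for all $i<k$. Thus $T(s_k)\le Ct_k$, with $C$ independent of $\kappa_2$. By (4.4), $\varepsilon_k$ is at most $\kappa_2$ times a fixed sequence tending to zero. Choosing $\kappa_2$ small closes the induction.

We obtain $T(s_k)\asymp t_k$, so $s_k\to\infty$. Since $\nu_k\gtrsim s_{k+1}-s_k$, one has $\sum\nu_k=\infty$, and (4.7) gives $\chi_k\to0$. Now (4.6) yields (4.5). ∎

If the iterates complete many turns in each memory span, the true multipliers cancel in the average.

**Lemma 4.3.** *In the setting of Lemma 4.2, let $m\ge2$ and let $v$ be nonincreasing. Almost surely on the event that the conclusions of Lemma 4.2 hold and $\alpha_kv(s_k)/\gamma_k\to\infty$,*
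$$\|Y_k^{\rm true}\|=1\ \text{for all }k\qquad\text{and}\qquad Y_k^{\rm avg}\to0.\tag{4.8}$$

*Proof.* The first statement follows from the definition of $h$. For the second, by Lemma 3.2 it suffices to show that $\sum_{l\le k}\omega_{k,l}\exp(\mathrm is_l)\to0$. Put $\Theta(s):=\rho(s)^2\exp(\mathrm is)$. Since $\rho'(s)\to0$, (4.5) gives
$$\exp(\mathrm is_l)=\frac{\Theta(s_{l+1})-\Theta(s_l)}{\mathrm i\,\alpha_lv(s_l)}+o(1).$$
The coefficients $\omega_{k,l}/(\alpha_lv(s_l))$ are nondecreasing in $l$, and $\Theta$ is bounded. Summation by parts bounds the weighted sum by $C\gamma_k/(\alpha_kv(s_k))+o(1)$, which tends to zero. ∎

In this situation $E_k\to1$. Every limit point of the iterates is stationary, and its unique multiplier has norm one. We can now prove the converse of Theorem 3.2.

**Theorem 4.1.** *Let $d,m,r\ge2$ be integers and let $p>\max\{1,r/(d-1)\}$. There is a problem (4.3) of class $C^r$ for which (4.8) holds robustly whenever Assumptions 2.4 and 2.5 hold with this $p$.*

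*Proof.* Choose $p'\in(p_\star,p)$. Apply Lemma 1.4 with $q=d-1$ and $\theta$ close to $1/q$, or with $\theta=1$ if $q=1$. Scale $S$ so that $\|S\|\le1/2$. Because $p'>r/q$ and $p'>1$, we can choose $\theta$, $r'\in(r,r+1]$, and $\beta>0$ so that
$$r'\theta(1+\beta)\le p'\qquad\text{and}\qquad r'\theta\beta\le p'-1.\tag{4.9}$$
For $s\ge1$, define
$$v(s):=s^{-p'},\qquad\delta(s):=s^{-\theta(1+\beta)},\qquad\xi_0(s):=S(s^{-\beta}).$$

Let $s'\ge s+1$, and put $L:=\min\{s'-s,s\}\in[1,s]$. Then
$$\|\xi_0(s)-\xi_0(s')\|\asymp L^\theta\delta(s),\qquad\int_s^{s'}v\asymp Ls^{-p'}.$$
By (4.9), the inequality $Ls^{-p'}\le(L^\theta\delta(s))^{r'}$ holds at $L=1$ and at $L=s$. Both sides are multiples of powers of $L$, so it holds on all of $[1,s]$. This proves (T2) for $\xi_0$.

Let $\xi$ be the convolution of $\xi_0$ with a smooth probability density supported in $[-\epsilon,\epsilon]$. The Hölder bound on $S$ gives $\|\xi-\xi_0\|\le C\epsilon^\theta\delta$ on $[2,\infty)$. Hence (T2) persists for a small fixed $\epsilon$. The derivatives of the density have integral zero, so the same bound gives $\|\xi^{(i)}\|\lesssim\delta$ for each $i\ge1$. Thus $(\xi,\delta,v)$ is a track of order $r$.

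For large $s$, one has $T(s)\asymp s^{p'+1}$. Assumption 2.5 gives $t_k\asymp N_k^{p+1}$. Therefore $T(s)\le Ct_k$ implies
$$\delta(s)^{-2}\le s^{p'}\lesssim N_k^{p'(p+1)/(p'+1)}\le N_k^p=o(k^\eta),$$
which is (4.4). Lemma 4.2 now gives, robustly,
$$\frac{\alpha_kv(s_k)}{\gamma_k}\asymp N_k^{\,p-p'(p+1)/(p'+1)}=N_k^{(p-p')/(p'+1)}\to\infty.$$
The conclusion follows from Lemma 4.3. ∎

The remaining examples are infinitely differentiable.

**Theorem 4.2.** *Let $d\ge2$, and consider sequences satisfying Assumption 2.4.*

*(a) For each $m\ge2$, there is one problem (4.3) of class $C^\infty$ for which (4.8) holds robustly whenever $\gamma_k=1/k$ and $\alpha_k\asymp k^{-a}$ with $1/2<a<1$.*

*(b) If $\alpha_k/\gamma_k\to\infty$, then for each $m\ge1$ there is a problem (4.3) of class $C^\infty$ for which $\limsup E_k\ge1$ holds robustly.*

*Proof.* Let $\ell:[2,\infty)\to[1,\infty)$ be smooth, with bounded derivatives of each positive order and $\int\exp(-\sqrt\ell)<\infty$. For a small $\kappa_3>0$, define
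$$v:=\exp(-\ell),\qquad\delta(s):=s^{-2}+\exp\big(-\sqrt{\ell(s)}\big),\qquad\xi(s):=\Big(\kappa_3\int_s^\infty\delta,\ 0,\dots,0\Big).$$
Then (T1) holds, $\delta\to0$, and $v\lesssim\delta^{r+1}$ for every $r$. For $s'\ge s+1$, (T1) gives $\max_{[s,s']}\delta\lesssim\int_s^{s'}\delta$. Hence $\int_s^{s'}v\lesssim(\int_s^{s'}\delta)^{r+1}$, and the triple is a track of order $\infty$. Since $\delta^{-2}\le s^4$ and $t_k\le k$, condition (4.4) holds whenever $T$ grows faster than every power of $s$.

(a) Take $\ell(s)=\sqrt s$. Then $T(s)\asymp\sqrt s/v(s)$ for large $s$, and $t_k\asymp k\alpha_k$. Lemma 4.2 gives $k\alpha_kv(s_k)\asymp\sqrt{s_k}\to\infty$. Lemma 4.3 applies.

(b) We alternate long delays with comparatively fast turns. Choose integers $n_i\ge2i^2$ with $n_{i+1}\ge2n_i$ such that
$$\alpha_k\ge i\exp(i^2)\,\gamma_k\quad\text{for all }k\ge n_i.\tag{4.10}$$
Let $\ell_0(s)=1$ for $s\le2$. For $i=2,3,\dots$ in turn, let $\ell_0$ rise with slope $1$ from $(i-1)^2$ to $n_i$, and then fall with slope $-1$ to $i^2$. Denote the end of this descent by $\bar s_i$. Let $\ell$ be a mollification of $\ell_0$ with $|\ell-\ell_0|\le1$. Then
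$$\int\exp(-\sqrt\ell)\lesssim\sum_i\int_{i^2}^\infty\exp(-\sqrt t)\,dt<\infty.$$
The geometric growth of $n_i$ gives $s\lesssim\max_{[2,s]}\ell$. Also $T(s)\gtrsim\exp(\max_{[2,s]}\ell)$ for $s\ge3$. Thus $T$ grows at least exponentially, and Lemma 4.2 applies.

For large $i$, consider the indices $k$ with $s_k\in[\bar s_i,\bar s_i+2\pi]$. They satisfy $k\ge t_k\gtrsim T(s_k)\gtrsim\exp(n_i)$, so $k\ge n_i$. By (4.5) and (4.10), one has $s_{k+1}-s_k\gtrsim i\gamma_k$. The gains over these indices therefore sum to $O(1/i)$. By Lemma 3.2, $Y_k^{\rm avg}$ varies by $o(1)$ over them. Meanwhile, the first entry of $Y_k^{\rm true}$ comes within $o(1)$ of both $1$ and $-1$. Hence $\limsup E_k\ge1$. ∎

These constructions remain valid when $\{\alpha_k\}$ is multiplied by a constant in $(0,1]$. They therefore cover the rule in [6], which scales a prescribed sequence by a problem-dependent constant. Since the iterates are feasible and $H_k=I$, the parameter conditions of [6] hold for any merit parameter and any ratio parameter at most $1/2$.

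We close this section by collecting the thresholds.

**Corollary 4.1.** *Fix integers $d,m,r\ge2$, let $p_\star=\max\{1,r/(d-1)\}$, and suppose that Assumption 2.4 holds. Call a property guaranteed if it holds almost surely on every problem of class $C^r$ with these dimensions whenever Assumptions 2.1–2.3 hold.*

*(a) Let $\gamma_k=1/k$ and $\alpha_k\asymp(\log k)^p/k$ with $p\ge0$. Then $R_k\to0$ is guaranteed if and only if $p=0$, and $\liminf R_k=0$ is guaranteed if and only if $p\le p_\star$.*

*(b) Let $\gamma_k=k^{-b}$ and $\alpha_k\asymp k^{-a}$ with $3/4\le a<1$. Then $R_k\to0$ is guaranteed if and only if $b\le a$, and $\liminf R_k=0$ is guaranteed if and only if $b\le(a+p_\star)/(1+p_\star)$.*

*Proof.* The statements about $R_k\to0$ follow from Theorems 3.1 and 4.2(b). In (a) with $p>0$, Assumption 2.5 holds, so Theorems 3.2 and 4.1 apply.

In (b) with $a<b<1$, put $p:=(b-a)/(1-b)$. Then $N_k^p\asymp k^{b-a}$ and $b-a<1-a\le a-1/2$. Thus Assumption 2.5 holds for a suitable $\eta$, and the same two theorems apply. The inequality $p\le p_\star$ is equivalent to the stated bound on $b$. The case $b=1$ follows from Theorem 4.2(a). ∎

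## 5 Conclusion

Averaging removes the noise from the multipliers of stochastic SQP, but it introduces a lag. When the primal iterates converge, as in [6], the lag is asymptotically harmless. Without primal convergence, the schedules in Corollary 4.1 exhibit two thresholds. Past the first, the residual need not vanish. Past the second, which is governed by $\max\{1,r/(d-1)\}$ when $r,m,d\ge2$, it can stay bounded away from zero while the average converges.

We have not determined the second threshold for step sizes $k^{-a}$ with $1/2<a<3/4$ and gains $k^{-b}$ with $a<b<1$. Our examples also make no claim about large noise in the feasible directions, or about real-analytic problems.
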